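# Lower Bounds for Marginal Posterior Density Estimation from Draws and Density Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen (1994) proved that the conditional marginal density estimator (CMDE) has the smallest variance among importance weighted marginal density estimators. We ask whether any other use of the unnormalized posterior does better. A procedure receives $n$ independent draws from a log-concave, possibly nonsmooth, posterior on $R^k$. It makes $qn$ adaptive evaluations, $q\ge1$, which return derivatives and conditional densities as well as values. The marginal of interest has fixed dimension $j$.

If $n\to\infty$ and $q=o(k/\log(nk))$, the CMDE is asymptotically minimax at a point, with the exact constant, over the posteriors on which its variance obeys a fixed bound. For integrated error and marginals with a bounded $L^2$ Laplacian, the better of the CMDE and a kernel estimator attains the minimax rate. This holds when the bound $V$ on the CMDE's integrated second moment exceeds a constant and $k/\log(nk)$ exceeds an explicit polynomial in $q$ and $V$. Without such a bound, for $j=1$, bounded $q$, and $n\ge k$ polynomial in $k$, every procedure has worst-case integrated squared error at least of order $(k/\log k)^{1/8}/n$.

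**Keywords:** Conditional density estimation, Kernel density estimation, Log-concavity, Minimax risk, Poisson process, Query complexity.

## 1 Introduction

Suppose that a posterior density $\pi$ on $R^k$ is available through an unnormalized version $f$ and a sample $\Theta_1,\dots,\Theta_n$. Split the parameter as $\theta=(\theta_{(j)},\theta_{(-j)})$, and let $\pi_j$ be the marginal density of the first $j$ coordinates.

A kernel estimator of $\pi_j$ ignores $f$. For a twice differentiable marginal, its integrated squared error has order $n^{-4/(j+4)}$. The CMDE (Gelfand, Smith and Lee 1992),

$$\hat\pi_j(x)=\frac1n\sum_{i=1}^n\pi(x\mid\Theta_{(-j),i}),\tag{1.1}$$

has error of order $1/n$ when its variance is finite, but it needs normalized conditional densities. The importance weighted marginal density estimator (IWMDE) of Chen (1994),

$$\hat\pi_j(x)=\frac1n\sum_{i=1}^n w(\Theta_{(j),i}\mid\Theta_{(-j),i})\frac{f(x,\Theta_{(-j),i})}{f(\Theta_i)},\tag{1.2}$$

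removes that requirement. Chen showed that the stationary variance of a summand is minimized by the conditional density $w$ that turns (1.2) into (1.1). The CMDE has remained the benchmark, for example in Wang, Chen, Kuo and Lewis (2019) and Bartoš et al. (2026).

Chen's comparison covers only estimators of the form (1.2). One could also move the nuisance coordinates, reparametrize, fit control variates from gradients, or run further Markov chains. For smooth problems in fixed dimension, control functionals even beat the Monte Carlo rate (Oates, Girolami and Chopin 2017).

The lower bounds known to us do not cover these possibilities. Kim and Samworth (2016) treat log-concave density estimation from draws alone. Chewi et al. (2023) bound the number of evaluations needed for sampling. Closest to our setting, Ge, Lee and Lu (2020) show that a normalizing constant needs $k^{1-o(1)}/\epsilon^{2-o(1)}$ local evaluations for relative error $\epsilon$. Their procedures receive no draws, and their examples are products of low-dimensional factors, whose low-dimensional marginals do not become harder as $k$ grows.

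In this paper we prove lower bounds for all procedures that combine independent draws with evaluations. The sample size may be far larger than the dimension. Our log posteriors are built from the maximum of many affine functions and a few curved ones. The curved functions determine the fine structure of the marginal, but convexity prevents any search from finding them often.

Section 2 states the results. Section 3 constructs the posteriors. Section 4 gives the consequences for low-dimensional marginals and constrained parameter spaces, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Minimax Marginal Density Estimation

Throughout, $j$ is fixed, and $c,C$ are positive constants depending only on $j$. We write $\phi_\sigma$ for the $N(0,\sigma^2I_j)$ density, $\phi=\phi_1$, and $\Delta$ for the Laplacian. Put

$$\Lambda=\left(\frac{k}{\log(nk)}\right)^{1/2}.$$

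An *evaluation* at $\theta$ returns two things:

- the germ of $f$ at $\theta$, which determines its value and all derivatives that exist there;
- the entire slice $x\mapsto f(x,\theta_{(-j)})$.

For $q\ge1$, an *$(n,q)$-procedure* receives $n$ independent draws from $\pi$, makes at most $qn$ evaluations, and returns an estimate. It may be randomized and biased. Each evaluation point may depend on all draws and all earlier answers. The CMDE and every IWMDE with a given weight are $(n,1)$-procedures, however many values of $x$ are required. Suprema over $\pi$ below include all unnormalized versions $f$.

For a fixed $x^*\in R^j$ and $v>0$, define

$$r(k,n,q,v)=\inf\sup E\{\hat\pi_j(x^*)-\pi_j(x^*)\}^2.$$

The infimum is over $(n,q)$-procedures. The supremum is over log-concave $\pi$ on $R^k$ with $\operatorname{Var}\pi(x^*\mid\Theta_{(-j)})\le v$. This variance is the minimum in Chen's theorem.

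**Theorem 2.1** *Fix $x^*$ and $v>0$. If $n\to\infty$, $q\ge1$ and $q/\Lambda^2\to0$, then*

$$r(k,n,q,v)=(1+o(1))\,\frac vn.$$

**Proof:** See Appendix B. ■

Thus almost $k$ gradient evaluations per draw cannot lower the worst-case error of the CMDE by any fixed percentage.

When the conditional densities are narrow, the variance of the CMDE is large and a kernel estimator may be better. To cover this case, let $\mathcal P_k(V)$ consist of the log-concave $\pi$ on $R^k$ with

$$\int E\,\pi(x\mid\Theta_{(-j)})^2\,dx\le V,\qquad\|\Delta\pi_j\|_2\le1.$$

We allow $V=\infty$. With the infimum again over $(n,q)$-procedures, define

$$R(k,n,q,V)=\inf\sup_{\pi\in\mathcal P_k(V)}E\|\hat\pi_j-\pi_j\|_2^2.$$

Set $\alpha_1=1/4$, and $\alpha_j=j/(j+4)$ for $j\ge2$.

**Theorem 2.2** *There are constants $V_0,\Lambda_0$, depending only on $j$, such that for $V\ge V_0$, $\Lambda\ge\Lambda_0$ and $1\le q\le\Lambda$,*

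$$\frac cn\min\left\{V,\;n^{j/(j+4)},\;(\Lambda/q)^{\alpha_j}\right\}\le R(k,n,q,V)\le\frac Cn\min\left\{V,\;n^{j/(j+4)}\right\}.\tag{2.1}$$

*The upper bound is attained by the CMDE or by a Gaussian kernel estimator. The two bounds agree up to constants whenever $\Lambda\ge q\min\{V,n^{j/(j+4)}\}^{1/\alpha_j}$.*

**Proof:** See Appendix C. ■

## 3 Constructing the Posterior Densities

### 3.1 A Random Convex Function

Write $\theta=(x,z,y)$, where $x=\theta_{(j)}$, $z\in R^j$, $y\in R^d$ and $d=k-2j$. Let

$$A=\frac d{80\log(nk)},\qquad\tau=(a/A)^{1/2},$$

where $a>0$ is a sufficiently small constant depending only on $j$. We always take $\Lambda$ sufficiently large. Then $A\asymp\Lambda^2$ and $\tau\asymp1/\Lambda$.

A *profile* is a smooth convex function $\ell$ on $R^j$ with $|\ell(0)|\le1$ and first partial derivatives bounded by $2\tau$. A *piece* is a function

$$F(z,y)=\ell(z)+w\cdot y-u,\qquad w\in R^d,\ u\in R.$$

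For a finite nonzero measure $Q$ on profiles, let $\Pi$ be a Poisson process of pieces with intensity

$$\nu_Q(dF)=Q(d\ell)\;N\!\left(0,\tfrac1{2A}I_d\right)(dw)\;e^u\,du.$$

Define

$$\Phi(z,y)=\max_{F\in\Pi}F(z,y),\qquad\mu_Q(z)=\int e^{\ell(z)}Q(d\ell).$$

The pieces that exceed a given level somewhere in a given ball have finite total intensity. Hence $\Phi$ is almost surely finite and convex, and locally it is a maximum of finitely many pieces.

Fix a reference measure $Q_0$, and suppose that $\mu_0=\mu_{Q_0}$ satisfies

$$A\nabla^2\log\mu_0\preceq I.\tag{3.1}$$

We use only measures $Q$ for which $dQ/dQ_0$ is bounded and bounded away from zero. Given $\sigma>0$ and an affine map $\eta:R^j\to R^j$, our unnormalized posterior is

$$f(x,z,y)=\phi_\sigma(x-\eta(z))\,\phi(z)\,\mu_0(z)^A\exp\{-|y|^2/4-A\Phi(z,y)\}.\tag{3.2}$$

It is log-concave by (3.1). Its conditional density for $x$ is $\phi_\sigma(x-\eta(z))$. The procedure may be told everything in (3.2) except $\Phi$.

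Poisson maxima of this kind come from the theory of max-stable processes (de Haan 1984). Eldan (2011) used Poisson random cuts to hide the volume of a convex body from samples.

### 3.2 The Distribution of the Draws

Attach to each draw a level $T_i=\Phi(Z_i,Y_i)+E_i/A$, where the $E_i$ are independent standard exponential variables. For $\xi=(z,y,t)$, put

$$\rho(\xi)=\phi(z)\mu_0(z)^Ae^{-|y|^2/4-At},\qquad H(\xi)=\{F:F(z,y)>t\}.$$

Given $\Pi$, the variables $\xi_i=(Z_i,Y_i,T_i)$ are independent, with density proportional to $\rho(\xi)1\{\Pi\cap H(\xi)=\emptyset\}$. The expectation of this unnormalized density is $\rho e^{-\Gamma}$, where

$$\Gamma=\nu_Q(H(\xi))=\mu_Q(z)\exp\{|y|^2/(4A)-t\}.\tag{3.3}$$

Let $g_Q=A\log(\mu_Q/\mu_0)$. Changing variables from $t$ to $\Gamma$ gives

$$\rho e^{-\Gamma}\,|dt|=\phi(z)e^{-g_Q(z)}\,e^{-|y|^2/2}\,\Gamma^{A-1}e^{-\Gamma}\,d\Gamma.\tag{3.4}$$

This is integrable, so (3.2) is almost surely integrable. Under the normalized law (3.4), the variables $Z,Y,\Gamma$ are independent. Here $Y$ is standard normal, $\Gamma$ is gamma with shape $A$, and $Z$ has density

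$$p_Q\propto\phi\,e^{-g_Q}.$$

The *actual law* generates $\Pi$ first and then the draws. The *planted law* generates $\xi_1,\dots,\xi_n$ independently from (3.4), and then generates $\Pi$ with intensity $\nu_Q$ restricted to the complement of $\bigcup_iH(\xi_i)$. Under both laws, $X_i$ is drawn from $N(\eta(Z_i),\sigma^2I)$. Comparing two such laws is a standard device for random constraint problems (e.g., Achlioptas and Coja-Oghlan 2008).

**Lemma 3.1** *The actual and planted laws are within $2/k^2$ in total variation. If $\Psi$ is a measurable map from $R^j$ to the unit ball of a separable Hilbert space, then under the actual law*

$$E\left\|\int\Psi(z)\,\pi(d\theta)-\int\Psi(z)p_Q(z)\,dz\right\|\le2(nk)^{-2}.$$

### 3.3 The Information in an Evaluation

We strengthen each evaluation so that it reveals, in full, all pieces attaining $\Phi(z,y)$. These determine the germ and the slice. The *transcript* consists of the draws, their levels, the procedure's random seed, and these answers.

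Call a set of pieces a *search set* if it has the form

$$D=\{F:F(\omega_0)>t_0,\ F(\omega_i)\le t_i\text{ for }1\le i\le L\}$$

for some $L\ge0$, points $\omega_i\in R^{j+d}$, and real levels $t_i$.

**Lemma 3.2** *Suppose that $\lambda=dQ'/dQ$ takes values in $[1/2,2]$, and that*

$$\int_D(\lambda-1)^2\,d\nu_Q\le\iota\,\nu_Q(D)$$

*for every search set $D$. Conditionally on $Z_1,\dots,Z_n$, the Kullback–Leibler divergence between the planted transcript laws under $Q$ and $Q'$, in that order, is at most*

$$\frac1A\sum_{i=1}^n\{g_Q(Z_i)-g_{Q'}(Z_i)\}^2+qn\,\iota.$$

### 3.4 Hiding Curved Pieces

Let $Q^\flat$ be the law of the linear profile $s\cdot z$, with $s$ uniform on $[-2\tau,2\tau]^j$. A *shape* is a smooth convex function $G$ with $|G(0)|\le1$ and $|\nabla G|\le1$. Let $Q^G$ be the law of $s\cdot z+\tau G(z)$, with $s$ uniform on $[-\tau,\tau]^j$.

**Lemma 3.3** *For every shape $G$ and every search set $D$,*

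$$\nu_{Q^G}(D)\le2^je\,\nu_{Q^\flat}(D).\tag{3.5}$$

*If $P$ is a distribution on finitely many shapes with $\sum_GP(G)\nabla^2G\preceq I$, then*

$$Q=Q^\flat+\tau\sum_GP(G)Q^G\tag{3.6}$$

*satisfies $0\preceq A\nabla^2\log\mu_Q\preceq CaI$. The same Hessian bound holds for $Q=Q^\flat$.*

**Proof of Lemmas 3.1–3.3:** See Appendix A. ■

Inequality (3.5) is the main step. If a curved piece has escaped all earlier evaluations, then so have its tangent planes. Consequently each evaluation finds a new curved piece with probability $O(\tau)$, regardless of how many evaluations preceded it.

## 4 Illustration of the Bounds

### 4.1 One- and Two-Dimensional Marginals

Suppose that $k\to\infty$, $q$ is bounded, and $k\le n\le k^B$ for a fixed $B$. For $j=1$, Theorem 2.2 gives

$$R(k,n,q,V)\asymp V/n\qquad\text{for }V_0\le V\le(k/\log k)^{1/8},$$

so the CMDE is rate optimal throughout this range. It also gives

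$$R(k,n,q,\infty)\gtrsim(k/\log k)^{1/8}/n.$$

The constants depend on $B$ and the bound on $q$. For $j=2$, the same statements hold with exponent $1/6$. No method with a bounded number of evaluations per draw therefore has a dimension-free $1/n$ guarantee for log-concave posteriors.

In higher dimension, evaluations do not improve the worst-case rate at all. For $j=1$ and $\Lambda\ge\max(\Lambda_0,qn^{4/5})$, we obtain $R(k,n,q,\infty)\asymp n^{-4/5}$, the rate of the kernel estimator.

### 4.2 A Constrained Parameter Space

Constrained models were a principal motivation for the IWMDE. If the level $t$ is treated as one more nuisance parameter, our posterior becomes proportional to

$$\phi_\sigma(x-\eta(z))\,\rho(z,y,t)\,1\{t\ge\Phi(z,y)\}.$$

This is a known smooth log-concave function restricted to an unknown convex set in $R^{k+1}$. The marginal and conditional densities of $x$ are unchanged. The transcript already contains the levels, and each answer determines membership and a separating hyperplane. Both lower bounds therefore hold for such constrained posteriors, even with a separation oracle.

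## 5 Discussion

In the ranges stated, the optimality of the CMDE extends from a choice among weights to a choice among all procedures. The extension is a worst-case statement, and a particular model may allow much better estimators. Our examples are nonsmooth in the nuisance coordinates, so we make no claim for posteriors with a bounded Hessian.

The initial draws are independent. Chains started from them and run within the evaluation budget are covered. We do not compare asymptotic variances along a prescribed Markov chain, where control variates can improve on conditioning (Berg, Zhu and Clayton 2019).

We have no matching upper bound when the third term on the left of (2.1) is the smallest. We also do not know whether the range $q=o(k/\log(nk))$ in Theorem 2.1 can be enlarged.

## Appendix A: Proofs of the Lemmas

**Proof of Lemma 3.1:** Write $\nu=\nu_Q$ and $O(\xi,\xi')=\nu(H(\xi)\cap H(\xi'))$. Integrating over $u$ expresses $O$ as the integral of

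$$\min\{e^{\ell(z)+w\cdot y-t},\;e^{\ell(z')+w\cdot y'-t'}\}.$$

Bound the minimum by the geometric mean, integrate over $w$, and apply the Cauchy–Schwarz inequality in $\ell$. By (3.3),

$$O(\xi,\xi')\le\sqrt{\Gamma\Gamma'}\,e^{-|y-y'|^2/(16A)}\le\tfrac12(\Gamma+\Gamma')\,e^{-|y-y'|^2/(16A)}.$$

Let $\xi,\xi'$ be independent with law (3.4). The event $|Y-Y'|^2<d$ has probability $P(\chi_d^2<d/2)\le e^{-d/16}$. Outside it, the exponential factor is at most $(nk)^{-5}$. The gamma moment generating function gives

$$\delta:=E(e^O-1)\le4^Ae^{-d/16}+\{1-\tfrac12(nk)^{-5}\}^{-2A}-1\le(nk)^{-4}\tag{A.1}$$

for large $\Lambda$.

Let $S=\int\rho(\xi)1\{\Pi\cap H(\xi)=\emptyset\}\,d\xi$ and $\zeta=S/ES$. The probability that $\Pi$ avoids both $H(\xi)$ and $H(\xi')$ is $e^{-\Gamma-\Gamma'+O}$. Therefore $\zeta\int\Psi\,d\pi$ has mean $\int\Psi p_Q$, and its mean squared deviation is

$$E\{\langle\Psi(Z),\Psi(Z')\rangle(e^O-1)\}\le\delta.$$

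Taking $\Psi=1$ gives $E(\zeta-1)^2=\delta$. Since $\|\int\Psi\,d\pi\|\le1$, the triangle inequality proves the second assertion.

The density of the planted law with respect to the actual law is $\zeta^ne^{-W}$, where

$$0\le W=\sum_i\nu(H(\xi_i))-\nu\Big(\bigcup_iH(\xi_i)\Big)\le\sum_{i<i'}O(\xi_i,\xi_{i'}).$$

Replacing $\zeta$ by $\min(\zeta,1)$ on the left shows that

$$(1-\zeta^ne^{-W})_+\le n|1-\zeta|+\zeta^2\sum_{i<i'}\{1-e^{-O(\xi_i,\xi_{i'})}\}.$$

Under the actual law, $\zeta^2$ cancels the random normalizing constants of two draws. Each pair thus contributes $E\{e^O(1-e^{-O})\}=\delta$, with the expectation taken as in (A.1). The total variation distance is at most $n\sqrt\delta+n^2\delta\le2/k^2$. ■

**Proof of Lemma 3.2:** Given the $Z_i$, the laws of the $X_i$, the $Y_i$ and the seed do not depend on $Q$. By (3.3), $e^{-T_i}$ is conditionally gamma with shape $A$ and rate proportional to $\mu_Q(Z_i)$. Put $\Delta_i=\log\{\mu_{Q'}(Z_i)/\mu_Q(Z_i)\}$, so that $|\Delta_i|\le\log2$. The level $T_i$ contributes divergence

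$$A(e^{\Delta_i}-1-\Delta_i)\le A\Delta_i^2.$$

These terms give the first part of the bound.

We now reveal the maximizing pieces one evaluation at a time, as in the simulation of max-stable processes (Dombry, Engelke and Oesting 2016). Record the pairs $((Z_i,Y_i),T_i)$, and record $(\omega,\Phi(\omega))$ after each evaluation. Let $U$ be the set of pieces that are at or below every recorded level at the corresponding point. We claim that, given the past, the undiscovered pieces form a Poisson process with intensity $\nu=\nu_Q$ restricted to $U$. Initially this is the definition of the planted law.

Suppose that the claim holds and the next evaluation is at $\omega$. Let $t_*$ be the largest value at $\omega$ of a discovered piece, or $-\infty$ if there is none. Put $D_t=\{F\in U:F(\omega)>t\}$. The image of $\nu$ under $F\mapsto F(\omega)$ has no atoms, so there are two possible outcomes:

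1. No new piece is revealed, which has probability $e^{-\nu(D_{t_*})}$.
2. One new piece $F\in D_{t_*}$ is revealed, with distribution $e^{-\nu(D_{F(\omega)})}\nu(dF)$.

Let $D=D_{\Phi(\omega)}$, which is a search set. Given the outcome, the remaining pieces are Poisson on $U\setminus D$. This follows from independence on disjoint sets and the Mecke equation (Last and Penrose 2017, Theorem 4.1),

$$E\sum_{F\in\Pi}h(F,\Pi\setminus\{F\})=\int E\,h(F,\Pi)\,\nu(dF),\qquad h\ge0,$$

valid for any Poisson process $\Pi$ with intensity $\nu$. The claim follows by induction.

A fixed $F\in D_{t_*}$ belongs to $D$ with probability $e^{-\nu(D_{F(\omega)})}$. Hence, given the past, every bounded $h$ satisfies

$$E\{h(F_{\rm new});\text{ a new piece is revealed}\}=E\int_Dh\,d\nu.\tag{A.2}$$

In particular $E\nu(D)\le1$.

The log likelihood ratio of the outcome under $Q$ against $Q'$ is $\int_D(\lambda-1)\,d\nu$, minus $\log\lambda(F_{\rm new})$ if a new piece is revealed. By (A.2), its expectation is

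$$E\int_D(\lambda-1-\log\lambda)\,d\nu\le E\int_D(\lambda-1)^2\,d\nu\le\iota.$$

The chain rule for divergence completes the proof. ■

**Proof of Lemma 3.3:** Write $\omega_0=(z_0,y_0)$. Replace a piece with profile $s\cdot z+\tau G(z)$ by its tangent plane at $\omega_0$. This keeps its value at $\omega_0$ and does not increase its value anywhere, so it maps $D$ into $D$. On parameters, the replacement is the translation

$$s'=s+\tau\nabla G(z_0),\qquad w'=w,\qquad u'=u-\tau\{G(z_0)-z_0\cdot\nabla G(z_0)\}.$$

We have $s'\in[-2\tau,2\tau]^j$, and the two slope densities have ratio $2^j$. Convexity gives $G(z_0)-z_0\cdot\nabla G(z_0)\le G(0)\le1$, so $e^u\le e\cdot e^{u'}$. This proves (3.5).

Under the probability measure $e^{\ell(z)}Q(d\ell)/\mu_Q(z)$,

$$\nabla^2\log\mu_Q(z)=\operatorname{Cov}(\nabla\ell(z))+E\nabla^2\ell(z).$$

Both terms are positive semidefinite, and the first is at most $4j\tau^2I$. The case $L=0$ of (3.5) gives $\mu_{Q^G}\le2^je\,\mu_{Q^\flat}$. Thus the shape $G$ has probability at most $2^je\,\tau P(G)$, and the second term is at most $2^je\,\tau^2I$. For $Q^\flat$ the second term vanishes. Finally, $A\tau^2=a$. ■

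## Appendix B: Proof of Theorem 2.1

**Proof:** The CMDE gives $r\le v/n$. For the lower bound, note that the hypotheses imply $A\to\infty$ and $q/A\to0$.

*The conditional density.* Fix $\epsilon\in(0,1)$. Let $e_1$ be the first unit vector, and take $\eta(z)=x^*+\sigma(1+\gamma z_1)e_1$. The conditional density at $x^*$ is the bounded function

$$h(z)=\sigma^{-j}\phi((1+\gamma z_1)e_1).$$

For standard normal $Z$, the squared correlation of $h(Z)$ with its first coordinate $Z^{(1)}$ does not depend on $\sigma$, and it tends to one as $\gamma\to0$. Fix $\gamma>0$ and then $\sigma$ so that

$$\operatorname{Var}h(Z)=(1-\epsilon)v,\qquad\operatorname{Cov}(h(Z),Z^{(1)})^2\ge(1-\epsilon)^2v.\tag{B.1}$$

*A one-parameter family.* Fix $K>0$. For $|b|\le K/\sqrt n$, let

$$dQ_b=\left(1+\frac{3bs_1}{4a}\right)dQ^\flat.$$

Then $Q_0=Q^\flat$ satisfies (3.1) by Lemma 3.3. Write $g_b,p_b$ for $g_{Q_b},p_{Q_b}$. Direct integration gives

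$$g_b(z)=A\log\{1+b\,l_\tau(z_1)/A\},\qquad l_\tau(u)=\frac3{2\tau}\left\{\coth(2\tau u)-\frac1{2\tau u}\right\}.$$

Here $|l_\tau(u)|\le\min\{|u|,3/(2\tau)\}$, and $l_\tau(u)\to u$ as $\tau\to0$. Eventually, therefore, $|\partial_bg_b|\le2|z_1|$ and $|g_b|\le2|b||z_1|$.

Let $\vartheta(b)=\int hp_b$, and let $I(b)$ be the Fisher information of $p_b$. By dominated convergence, uniformly in $|b|\le K/\sqrt n$,

$$I(b)=\operatorname{Var}_{p_b}(\partial_bg_b)\to1,\qquad\vartheta'(b)=-\operatorname{Cov}_{p_b}(h,\partial_bg_b)\to-\operatorname{Cov}(h(Z),Z^{(1)}).\tag{B.2}$$

Likewise $\operatorname{Var}_{p_b}h\to(1-\epsilon)v$.

*Removing the evaluations.* Define a third law for the transcript. Draw $Z_1,\dots,Z_n$ from $p_b$, and generate the rest from its conditional planted law under $Q_0$. Apply Lemma 3.2 to $Q_0$ and $Q_b$, with $\iota=Cb^2\tau^2$. The conditional divergence, averaged over $Z_i\sim p_b$, is at most

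$$Cnb^2/A+Cqnb^2\tau^2\le CK^2q/A\to0.$$

By Pinsker's inequality and Lemma 3.1, the actual transcript law is within $o(1)$ of the third law, uniformly in $b$.

Under the third law, any estimator $\tilde\vartheta$ is a randomized function of $n$ independent observations from $p_b$. Give $b$ the prior density proportional to $\cos^2\{\pi\sqrt n\,b/(2K)\}$ on its interval. This prior vanishes at the endpoints and has Fisher information at most $10n/K^2$. The van Trees inequality (Gill and Levit 1995) gives

$$E\{\tilde\vartheta-\vartheta(b)\}^2\ge\frac{\{E\vartheta'(b)\}^2}{nEI(b)+10n/K^2}.\tag{B.3}$$

*Returning to the posterior.* Apply Lemma 3.1 to multiples of $h$ and $h^2$. With actual probability $1-o(1)$, uniformly in $b$,

$$|\pi_j(x^*)-\vartheta(b)|\le1/n,\qquad\operatorname{Var}\pi(x^*\mid\Theta_{(-j)})\le v.\tag{B.4}$$

By (B.2), one deterministic interval of length $O(n^{-1/2})$ contains every $\vartheta(b)\pm1/n$. Project the procedure's estimate onto this interval, and call the result $\tilde\vartheta$. On (B.4), which depends only on $b$ and $\Pi$, the posterior belongs to the class and projection does not increase the error.

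The variable $n\{\tilde\vartheta-\vartheta(b)\}^2$ is bounded. Its expectation therefore changes by $o(1)$ when we pass to the actual law, restrict to (B.4), and replace $\vartheta(b)$ by $\pi_j(x^*)$. Equations (B.1)–(B.3) give

$$\liminf n\,r(k,n,q,v)\ge\frac{(1-\epsilon)^2v}{1+10/K^2}.$$

Let $K\to\infty$ and $\epsilon\to0$. ■

## Appendix C: Proof of Theorem 2.2

**Proof:** The CMDE has integrated risk at most $V/n$. A Gaussian kernel estimator with bandwidth $h$ has integrated variance at most $h^{-j}/n$. Plancherel's identity gives

$$\|\phi_h*p-p\|_2\le\tfrac12h^2\|\Delta p\|_2.\tag{C.1}$$

Taking $h=n^{-1/(j+4)}$ proves the upper bound.

For the lower bound we use Assouad's hypercube argument. Let $M\ge1$ be the minimum on the left of (2.1). Set

$$m=\max\{m_0,\lfloor c_1M^{1/j}\rfloor\},\qquad\sigma=c_1/m,\qquad b^2=c_2m^{j+4}/n,\qquad\eta(z)=z.$$

We choose the integer $m_0$ large, then $c_1$ small, then $c_2$ small, and finally $V_0$ and $\Lambda_0$ large. Put $\kappa=1$ if $j=1$, and $\kappa=0$ otherwise. Since $\alpha_j=j/(j+4-\kappa)$,

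$$m^j\asymp M,\qquad m^{j+4}\le Cn,\qquad q\tau m^{j+4-\kappa}\le C,\qquad\sigma^{-j}\le V.\tag{C.2}$$

In particular we may assume $b\le1/3$.

*The shapes.* Fix a nonzero, nonnegative $\psi\in C_c^\infty((0,1)^j)$ with sufficiently small $C^2$ norm. For $l\in\{0,\dots,m-1\}^j$, let $\psi_l(z)=m^{-2}\psi(mz-l)$. These functions have disjoint supports. For $\beta\in[-b,b]^{m^j}$, define a distribution $P_\beta$ on shapes as follows.

If $j\ge2$, draw independent signs $\varepsilon_l$ with means $\beta_l$, and take

$$G=G_*+\sum_l\varepsilon_l\psi_l,\qquad G_*(z)=\tfrac12(1+|z|^2)^{1/2}.$$

The function $G_*$ is strongly convex on the unit cube, and its gradient and Hessian have norm at most $1/2$. Hence $G$ is a shape with $\nabla^2G\preceq I$.

If $j=1$, fix $\psi^+\in C_c^\infty((0,1))$ with values in $[0,1]$ and equal to one on the support of $\psi$. Let $K_l$ vanish to the left of $l/m$ and satisfy $K_l''(z)=\frac m2\psi^+(mz-l)$. Draw $l$ uniformly, draw a sign $\varepsilon$ with mean $\beta_l$, and take

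$$G=K_l+\varepsilon m\psi_l.$$

Then $0\le G''\le m$ on $[l/m,(l+1)/m]$, and $G''=0$ elsewhere. Hence $G$ is a shape, and $\sum_GP_\beta(G)G''\le1$.

Define $Q_\beta$ by (3.6), use $\beta=0$ as the reference, and write $\mu_\beta,g_\beta,p_\beta$ for the associated functions. Lemma 3.3 gives (3.1) and $\|\nabla^2g_\beta\|\le Ca$. Since $g_\beta$ vanishes outside the unit cube, $g_\beta$ and its gradient are also $O(a)$. Now $\|\Delta\phi\|_2^2=\frac14j(j+2)(4\pi)^{-j/2}\le\frac14$, so for small $a$,

$$\|\Delta p_\beta\|_2\le3/4,\qquad\phi/2\le p_\beta\le2\phi.\tag{C.3}$$

*Neighbors are hard to distinguish.* Let $\beta,\beta'\in\{-b,b\}^{m^j}$ differ only in that $\beta_l=b$ and $\beta_l'=-b$. Let $J(z)=Ee^{s\cdot z}$ for $s$ uniform on $[-\tau,\tau]^j$. Then

$$\mu_\beta-\mu_{\beta'}=\begin{cases}2b\tau Je^{\tau G_*}\sinh(\tau\psi_l),&j\ge2,\\[2pt]2b\tau m^{-1}Je^{\tau K_l}\sinh(\tau m\psi_l),&j=1.\end{cases}$$

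On the unit cube, $J$, the exponential factors and $\mu_{\beta'}$ are all $1+O(\tau)$. Therefore

$$g:=g_\beta-g_{\beta'}=2ab\,\psi_l\,\{1+O(\tau)\}.\tag{C.4}$$

In particular $0\le g\le1$. Writing $E_\beta$ for expectation under $p_\beta$, we have $p_{\beta'}=p_\beta e^g/E_\beta e^g$. Thus

$$\mathrm{KL}(p_\beta\,\|\,p_{\beta'})=\log E_\beta e^g-E_\beta g\le E_\beta g^2\le Cb^2m^{-j-4}.$$

The ratio $\lambda=dQ_{\beta'}/dQ_\beta$ lies in $[1/2,2]$ and satisfies $|\lambda-1|\le3b$. It differs from one only on curved profiles, whose shapes have total $P_\beta$-probability $m^{-\kappa}$. By (3.5), Lemma 3.2 applies with $\iota=Cb^2\tau m^{-\kappa}$. By the chain rule and (C.2), the divergence between the two planted transcript laws is at most

$$Cnb^2m^{-j-4}+Cqnb^2\tau m^{-\kappa}\le Cc_2.$$

For small $c_2$, their total variation distance is at most $1/2$.

*Neighbors have separated marginals.* The functions $\chi_l=\psi_l/\|\psi_l\|_2$ are orthonormal. Write

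$$p_{\beta'}-p_\beta=\frac{p_\beta(e^g-1)}{E_\beta e^g}-\frac{p_\beta E_\beta(e^g-1)}{E_\beta e^g}.$$

By (C.3) and (C.4), the first term has norm at most $Cb\|\psi_l\|_2$, and its inner product with $\chi_l$ is at least $cb\|\psi_l\|_2$. The second term has norm at most $Cb\|\psi_l\|_1\le Cbm^{-j/2}\|\psi_l\|_2$. Also $\|\phi_\sigma*\chi_l-\chi_l\|_2\le Cc_1^2$ by (C.1).

Put $\bar\pi_\beta=\phi_\sigma*p_\beta$. For large $m_0$ and small $c_1$, these estimates give

$$\langle\bar\pi_{\beta'}-\bar\pi_\beta,\chi_l\rangle=\langle p_{\beta'}-p_\beta,\phi_\sigma*\chi_l\rangle\ge cb\|\psi_l\|_2=:s_*.\tag{C.5}$$

The number $s_*$ does not depend on $l$, and $s_*^2\asymp1/n$.

Now draw $\beta$ uniformly from $\{-b,b\}^{m^j}$. For any procedure, let

$$\mathcal E_l=\{|\langle\hat\pi_j-\bar\pi_\beta,\chi_l\rangle|\ge s_*/2\}.$$

By (C.5), no estimate avoids this event for both members of a neighboring pair. Since their transcript laws are within $1/2$ in total variation, $\mathcal E_l$ has planted probability at least $1/4$.

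*Returning to the posterior.* Apply Lemma 3.1 to multiples of the $L^2$-valued maps $z\mapsto\phi_\sigma(\cdot-z)$ and $z\mapsto\Delta\phi_\sigma(\cdot-z)$. By (C.2), their norms are at most $Cm^{(j+4)/2}\le C\sqrt n$. Markov's inequality shows that the event

$$\mathcal G=\{\|\pi_j-\bar\pi_\beta\|_2+\|\Delta(\pi_j-\bar\pi_\beta)\|_2\le(nk)^{-1/2}\}$$

has actual probability at least $1-C/k$. It depends only on $\beta$ and $\Pi$.

On $\mathcal G$, (C.3) gives $\|\Delta\pi_j\|_2\le1$. The integrated second moment of the conditional density is $\|\phi_\sigma\|_2^2\le\sigma^{-j}\le V$. Hence $\pi\in\mathcal P_k(V)$ on $\mathcal G$.

For large $\Lambda_0$, Lemma 3.1 shows that each $\mathcal E_l\cap\mathcal G$ has actual probability at least $1/8$. Bessel's inequality yields

$$E\{1_{\mathcal G}\|\hat\pi_j-\bar\pi_\beta\|_2^2\}\ge m^js_*^2/32.$$

Finally, $\|\hat\pi_j-\pi_j\|_2^2\ge\frac12\|\hat\pi_j-\bar\pi_\beta\|_2^2-\|\pi_j-\bar\pi_\beta\|_2^2$. The worst-case risk of the procedure over $\mathcal P_k(V)$ is therefore at least

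$$\frac{m^js_*^2}{64}-\frac1{nk}\ge\frac{cM}n.\qquad■$$
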